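# When Is Matching Optimal? Shift-Proof Learning Is Equivalent to Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which concept classes have a learner for which training on the test distribution is always optimal. We show that they are exactly the classes of finite Littlestone dimension $d$. The expected number of examples needed for error $\varepsilon$ lies between $\Omega((d-1)/\varepsilon)$ and $\tilde O(d^4/\varepsilon)$. When $d$ is infinite, as for thresholds and halfspaces, every learner that beats random guessing benefits from some shift. At a fixed sample size $N$, the smallest achievable benefit for a VC class is $\Theta(1/N)$ if $d$ is infinite, and decays faster than every power of $N$ otherwise. The same dimension characterizes exactly truthful agnostic learning from strategic data sources.

## 1 Introduction

Suppose a quiz asks one of two true/false questions, the first with probability 90%. You prepare with ten flashcards, drawn independently from a deck whose composition you choose. You remember what you see and guess otherwise. A deck that matches the quiz gives error about 1.7%, while an even deck gives about 0.05%. *Is this a fact about the quiz, or about the way you learn?*

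Here it is about the way you learn. With $N\ge2$ cards, make one change: when asked a question you have seen, answer wrongly with probability $1/(2N)$ if the other question appeared at least twice. If the first question has weight $p$ in the quiz and $q$ in the deck, your error becomes
$$G(q)+(p-q)G'(q),\qquad G(q)=\frac{1-q^N-(1-q)^N}{2N}.$$
Since $G$ is concave, the best deck is now $q=p$, for every $p$. Your matched error is at most $1/(2N)$, which is the same worst-case rate as before.

We call a learner **shift-proof** if training on the test distribution is always optimal for it. Such a learner needs no tuning of the data mixture. It also gives a user who supplies the data no reason to distort it.

Mismatch is known to help particular algorithms (González and Abu-Mostafa, 2015; Canatar et al., 2021). Medvedev et al. (2025) prove that, for any algorithm, it helps at almost every test mixture unless the algorithm satisfies a conservation identity. These results leave open whether the benefit belongs to the algorithm or to the learning problem. Are there problems on which *every* successful learner benefits from a shift, and which are they?

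We answer this question for binary classification. A class has shift-proof learners if and only if it is online learnable. Section 3 gives the lower bound and Section 4 gives the learner, which chooses its sample size at random. Section 5 treats fixed sample sizes. Section 6 applies the analysis to strategic data sources.

## 2 Setup

**Predictors and Loss.** The domain $X$ is countable, and no bound depends on its size. Fix $H\subseteq\{\pm1\}^X$ with $|H|\ge2$. A predictor $a:X\to[-1,1]$ stands for the random classifier $\operatorname{sign}(a(x)-U)$, with $U$ uniform on $[-1,1]$. For a distribution $P$ on $X\times\{\pm1\}$, write
$$\langle a,P\rangle=\mathbb E_{(x,y)\sim P}[y\,a(x)],\qquad \mathcal L_P(a)=\tfrac12\big(1-\langle a,P\rangle\big).$$
We call $P$ *realizable* if $\mathcal L_P(f)=0$ for some target $f\in H$. We identify a sample with its empirical distribution.

**Learning Algorithm.** A learner draws i.i.d. examples from a training distribution $Q$, stops by a possibly randomized and adaptive rule, and outputs a predictor. It has *budget* $N\ge1$ if it draws at most $N$ examples in expectation for every realizable $Q$. It has *fixed size* $N$ if it always draws exactly $N$. Let $L(P,Q)$ be its expected loss on $P$ after training on $Q$.

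**Error and Gain.** The learner's *error* is $\sup_P L(P,P)$, over realizable $P$. Its *gain* from shift is
$$\Gamma=\sup_{P,Q}\big[L(P,P)-L(P,Q)\big],$$
over pairs realized by a common target. It is *shift-proof* if $\Gamma=0$.

**Littlestone Dimension.** Consider a complete binary tree whose internal nodes are labeled by points, with the two edges leaving each node labeled $\pm1$. The tree is *shattered* if the examples along every branch are consistent with some member of $H$. The dimension $d=\operatorname{Ldim}(H)$ is the supremum of the depths of shattered trees, and $\operatorname{Ldim}(\emptyset)=-1$. It equals the optimal online mistake bound (Littlestone, 1988).

## 3 When Some Shift Always Helps

A deep shattered tree forces a tradeoff between error and gain.

**Theorem 3.1 (Tradeoff Between Error and Gain).** *Suppose a learner has budget $N$, error at most $\varepsilon$ and gain $\Gamma$. For every integer $1\le T\le d-1$ and every $W>0$,*
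$$\varepsilon+T\Gamma\ \ge\ \frac{T}{2(W+T)}\Big(1-\frac NW\Big).\tag{1}$$
*In particular:*

*(a) If $\Gamma=0$ and $\varepsilon\le1/8$, then $N\ge(d-1)/(16\varepsilon)$.*

*(b) If $\varepsilon\le\frac12-\beta$ with $\beta>0$, and $d>\lceil4N/\beta^2\rceil$, then $\Gamma\ge\beta^3/(10N)$.*

For example, a class of $2^k$ thresholds can be learned from $O(1/\varepsilon)$ examples, but a shift-proof learner needs $(k-1)/(16\varepsilon)$. For thresholds on the integers, no budget suffices. The restriction to error below $1/2$ is necessary, because random guessing is shift-proof.

At a fixed sample size, the benefit is also generic.

**Theorem 3.2 (Almost Every Test Mixture Benefits).** *Suppose a learner of fixed size $N$ satisfies the hypotheses of Theorem 3.1(b). There is a finite set of examples, consistent with some $f\in H$, such that for Lebesgue-almost every distribution $P$ on this set, some $Q$ on the same set has $L(P,Q)<L(P,P)$.*

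Both theorems are proved in Appendix A.

## 4 When Matching Can Be Optimal

Deep shattered trees turn out to be the only obstacle.

**Theorem 4.1 (Shift-Proof Learning of Littlestone Classes).** *If $d<\infty$, then for every $0<\varepsilon\le1/2$ there is a shift-proof learner with error at most $\varepsilon$ and budget*
$$O\!\left(\frac{d^4\log^2(d/\varepsilon)}{\varepsilon}\right).$$
*The learner chooses its sample size at random before seeing any data.*

The construction, given in Appendix B, has three steps.

1. We enlarge $H$ by iterated majority votes and give later votes a small bonus. Under any training distribution, only boundedly many hypotheses are then close to optimal.
2. We replace the maximum score by a smooth, homogeneous maximum that ignores all other hypotheses. Its gradient defines a predictor $a_Q$ with $\mathcal L_P(a_P)\le\mathcal L_P(a_Q)$.
3. We estimate $a_Q$ from a sample with no bias, while keeping the estimate in $[-1,1]$.

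Together with Theorem 3.1, this gives the characterization.

**Corollary 4.2 (Shift-Proof Learning Is Equivalent to Online Learning).** *The following are equivalent.*

1. *$H$ has finite Littlestone dimension.*
2. *For every $\varepsilon>0$, $H$ has a shift-proof learner with finite budget and error at most $\varepsilon$.*
3. *$H$ has a shift-proof learner with finite budget and error below $1/2$.*

For $d\ge2$, the dependence on $\varepsilon$ in Theorem 4.1 is optimal up to the logarithmic factor.

## 5 Fixed Sample Sizes

The same dividing line appears when the sample size is fixed. Let $\Gamma_N^*(\varepsilon)$ be the infimum of the gain over learners with fixed size $N$ and error at most $\varepsilon$.

**Theorem 5.1 (Two Possible Rates for the Gain).** *Let $H$ have finite VC dimension, and fix $0<\varepsilon<1/2$. As $N\to\infty$:*

*(a) If $d=\infty$, then $\Gamma_N^*(\varepsilon)=\Theta(1/N)$.*

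*(b) If $d<\infty$, then $\Gamma_N^*(\varepsilon)=O(N^{-k})$ for every $k$.*

*The constants may depend on $H$, $\varepsilon$ and $k$.*

For finite classes the gain can be removed entirely. This extends the flashcard example to any finite number of questions.

**Theorem 5.2 (Finite Classes).** *For every finite $H$ and every $\varepsilon>0$, there is a shift-proof learner of fixed size with error at most $\varepsilon$.*

The proofs are in Appendix C.

## 6 Connection to Truthful Learning

We now allow arbitrary labels, several data providers and payments.

**Model 6.1 (Strategic Data Sources).** Each of $K$ agents has a private distribution $P_i$ on $X\times\{\pm1\}$ and commits to a source $Q_i$ of her choice. A mechanism draws independent examples from the sources, outputs a predictor $a$, and charges payments with finite expectations. The cost to agent $i$ is the expectation of $\mathcal L_{P_i}(a)$ plus her payment.

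The mechanism is *truthful* if $Q_i=P_i$ minimizes this cost, whatever the other sources are. It is *$\varepsilon$-accurate* if, for all sources,
$$\mathbb E\,\mathcal L_{\bar Q}(a)\le\inf_{h\in H}\mathcal L_{\bar Q}(h)+\varepsilon,\qquad\bar Q=\frac1K\sum_iQ_i.$$
Its budget bounds the expected total number of draws, for all sources.

**Theorem 6.2 (Exactly Truthful Agnostic Learning).** *If $d<\infty$ and $0<\varepsilon\le1/2$, there is a truthful, $\varepsilon$-accurate mechanism with expected payments in $[0,1]$ and budget*
$$K+O\!\left(\frac{d^4\log^2(d/\varepsilon)}{\varepsilon^2}\right).$$
*Conversely, if $K\varepsilon\le1/256$, every truthful, $\varepsilon$-accurate mechanism has budget at least $(d-1)/(32\sqrt{K\varepsilon})$.*

Thus even unrestricted payments do not allow truthful learning of thresholds to arbitrary accuracy. The proof is in Appendix D.

## 7 Related Works

**Beneficial Shift.** González and Abu-Mostafa (2015) and Canatar et al. (2021) find helpful training distributions for specific regression methods. The closest result is the dichotomy of Medvedev et al. (2025), which we use for Theorem 3.2. They rule out its exceptional case for three or more independent tasks whose learning curves are not all constant. Theorem 3.2 rules it out from the concept class and the error alone. Theorem 5.2 shows that, without independence, the exceptional case contains arbitrarily accurate learners. Medvedev et al. (2026) study computational benefits of shift. We know of no earlier characterization of shift-proof learnability.

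**Incentives.** Shift-proofness says that the expected loss is a proper scoring rule for the training distribution (Savage, 1971). Dekel et al. (2010) and Meir et al. (2012) obtain approximate truthfulness when learning from sampled data. Their agents see the sampled points before labeling them, whereas ours commit to a source.

Dughmi et al. (2017) obtain exact truthfulness by regularizing an objective and sampling exactly from its maximizer. We follow this plan. Applied to $H$, their method uses a number of samples polynomial in $|H|$. Theorem 6.2 is polynomial in $d\le\log_2|H|$ and covers infinite classes.

**Littlestone Classes.** Finite Littlestone dimension also characterizes private learning (Alon et al., 2022), with quantitative bounds by Ghazi et al. (2021) and Moran and Yan (2026). Our concentrated sets are the good sets of Malliaris and Shelah (2014), and Lemma B.1(b) is their splitting argument. Malliaris and Moran (2022) study the associated majority votes. Lemma B.1(a) is a finite form of Cantor–Bendixson analysis, close in spirit to the irreducibility argument of Ghazi et al.

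**Techniques.** The lower bound adapts the be-the-leader argument (Kalai and Vempala, 2005). Smooth norms that depend locally on finitely many coordinates, and weighting by Cantor–Bendixson rank, come from renorming theory (Deville et al., 1993). Our estimator combines the jackknife (Quenouille, 1956) with random truncation (Rhee and Glynn, 2015). It can be viewed as a multivariate Bernoulli factory (Keane and O'Brien, 1994; Nacu and Peres, 2005).

## 8 Summary

A benefit from distribution shift is unavoidable exactly when the Littlestone dimension is infinite. When it is finite, matched training can be made exactly optimal at a nearly optimal rate in $\varepsilon$.

Three questions remain. The exponent of $d$ in the budget lies between 1 and 4. We make no claim of computational efficiency. Finally, for general infinite Littlestone classes at a fixed sample size, we prove that the gain can be superpolynomially small, but not that it can be zero.

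## References

- Alon, Bun, Livni, Malliaris, Moran (2022). Private and online learnability are equivalent. *JACM*.
- Canatar, Bordelon, Pehlevan (2021). Out-of-distribution generalization in kernel regression. *NeurIPS*.
- Dekel, Fischer, Procaccia (2010). Incentive compatible regression learning. *JCSS*.
- Deville, Godefroy, Zizler (1993). *Smoothness and Renormings in Banach Spaces*.
- Dughmi, Hartline, Kleinberg, Niazadeh (2017). Bernoulli factories and black-box reductions in mechanism design. *STOC*.
- Ghazi, Golowich, Kumar, Manurangsi (2021). Sample-efficient proper PAC learning with approximate differential privacy. *STOC*.
- González, Abu-Mostafa (2015). Mismatched training and test distributions can outperform matched ones. *Neural Computation*.
- Haussler, Littlestone, Warmuth (1994). Predicting {0,1}-functions on randomly drawn points. *Information and Computation*.
- Kalai, Vempala (2005). Efficient algorithms for online decision problems. *JCSS*.
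- Keane, O'Brien (1994). A Bernoulli factory. *ACM TOMACS*.
- Littlestone (1988). Learning quickly when irrelevant attributes abound. *Machine Learning*.
- Malliaris, Moran (2022). The unstable formula theorem revisited via algorithms. arXiv:2212.05050.
- Malliaris, Shelah (2014). Regularity lemmas for stable graphs. *Trans. AMS*.
- Medvedev, Lyu, Li, Srebro (2025). Shift is good: Mismatched data mixing improves test performance. arXiv:2510.25108.
- Medvedev, Attias, Cornacchia, Misiakiewicz, Vardi, Srebro (2026). Positive distribution shift as a framework for understanding tractable learning. arXiv:2602.08907.
- Meir, Procaccia, Rosenschein (2012). Algorithms for strategyproof classification. *Artificial Intelligence*.
- Moran, Yan (2026). Nearly linear private learning of Littlestone classes. arXiv:2610.23160.
- Nacu, Peres (2005). Fast simulation of new coins from old. *Ann. Appl. Probab.*
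- Quenouille (1956). Notes on bias in estimation. *Biometrika*.
- Rhee, Glynn (2015). Unbiased estimation with square root convergence for SDE models. *Operations Research*.
- Savage (1971). Elicitation of personal probabilities and expectations. *JASA*.

## Appendix A: Proofs of the Lower Bounds

Take a shattered tree of depth $T+1$ and a uniformly random branch $z_0,\dots,z_T$, where $z_t=(x_t,y_t)$. The points on a branch are distinct, and $x_t$ is determined by the earlier labels. Put
$$\mu_t=W\delta_{z_0}+\sum_{s=1}^t\delta_{z_s}.$$
For a nonzero measure $\mu$ of total mass $|\mu|$, write
$$\bar\mu=\mu/|\mu|,\qquad e(\mu,z)=L(\delta_z,\bar\mu),\qquad G(\mu)=|\mu|\,L(\bar\mu,\bar\mu).$$

**Lemma A.1 (A Light Point Is Missed).** *For $1\le t\le T$ and $r\in[0,1]$,*
$$\mathbb E\,e(\mu_{t-1}+r\delta_{z_t},z_t)\ge\tfrac12(1-N/W).$$

*Proof.* Fix $y_0,\dots,y_{t-1}$. Run the learner for both values of $y_t$, using the same coins and the same stream of points. The runs agree until $x_t$ is drawn. This point has probability at most $1/W$, so by Wald's identity it is drawn before stopping with probability at most $N/W$. If it is not drawn, the outputs coincide, and their losses on $(x_t,+1)$ and $(x_t,-1)$ sum to one. ∎

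**Proof of Theorem 3.1.** Since $L$ is affine in its first argument,
$$G(\mu_t)=|\mu_{t-1}|\,L(\bar\mu_{t-1},\bar\mu_t)+e(\mu_t,z_t)\ge G(\mu_{t-1})-(W+T)\Gamma+e(\mu_t,z_t).$$
Sum over $t$ and take expectations. We have $G(\mu_0)\ge0$ and $G(\mu_T)\le(W+T)\varepsilon$, so Lemma A.1 gives (1).

For (a), take $W=2N$. Then $T/4\le\varepsilon(2N+T)\le2\varepsilon N+T/8$ for every $T\le d-1$.

For (b), take $T=\lceil4N/\beta^2\rceil\le5N/\beta^2$ and $W=\sqrt{NT}$. With $s=\sqrt{N/T}\le\beta/2$, the right side of (1) is
$$\frac{1-s}{2(1+s)}\ge\frac12-\frac\beta2.$$
Hence $T\Gamma\ge\beta/2$. ∎

**Proof of Theorem 3.2.** Use $T$ and $W$ from (b). We apply Theorem 7.2 of Medvedev et al. (2025) to the components $\delta_{z_0},\dots,\delta_{z_T}$ of a branch. For a learner of fixed size, it states that one of the following holds:

- Almost every mixture $P$ of the components has a mixture $Q$ with $L(P,Q)<L(P,P)$.
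- For every nonzero measure $\mu\ge0$ on the branch and every $t$, $\partial G/\partial\mu(z_t)=e(\mu,z_t)$.

Suppose the second alternative holds on every branch. Then
$$G(\mu_t)-G(\mu_{t-1})=\int_0^1e(\mu_{t-1}+r\delta_{z_t},z_t)\,dr.$$
Summing and applying Lemma A.1 gives (1) without the term $T\Gamma$. This forces $\varepsilon\ge\frac12-\frac\beta2$, a contradiction. ∎

## Appendix B: Construction of the Shift-Proof Learner

Below, $C$ denotes an absolute constant and $C_k$ a constant depending only on $k$. Both may change from line to line. Set
$$\eta=\frac\varepsilon6,\quad\gamma=\frac{\eta}{16d},\quad M=(d+1)\gamma^{-d},\quad\tau=\frac\gamma M,\quad\Lambda=\ln\frac1\tau,\quad\lambda=\frac{\Lambda+4}{\gamma}.$$
Thus $\lambda=O(d^2\log(d/\varepsilon)/\varepsilon)$.

### B.1 Few Hypotheses Are Nearly Optimal

A finite set $E\subseteq\{\pm1\}^X$ with $|E|\ge2$ is *concentrated*, with *center* $g\in\{\pm1\}^X$, if at every point at most $\gamma|E|$ of its members differ from $g$. Let $H_0=H$, and let $H_{j+1}$ consist of the centers of concentrated subsets of $H_j$.

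**Lemma B.1 (Majority Levels).**

*(a) $\operatorname{Ldim}(H_j)\le d-j$ for $0\le j\le d+1$. In particular, $H_{d+1}=\emptyset$.*

*(b) Every subset of $H_j$ with more than $\gamma^{-d}$ members contains a concentrated set.*

*Proof.* (a) We induct on $j$. Suppose $H_{j+1}$ shatters a tree of depth $t=d-j\ge0$. Each branch is consistent with the center of a concentrated set $E\subseteq H_j$. Two members of $E$ differ somewhere, so $\gamma|E|\ge1$. At least $(1-t\gamma)|E|>\gamma|E|\ge1$ members of $E$ are consistent with the branch. Choose two of them, and extend the branch by a point where they differ. Now $H_j$ shatters a tree of depth $t+1$, a contradiction.

(b) We show that a finite set $E$ with no concentrated subset and $|E|>\gamma^{-t}$ has dimension at least $t+1$. This is clear for $t=0$. For $t\ge1$, the set $E$ is not concentrated, so at some point each label is given by more than $\gamma|E|$ members. By induction both parts have dimension at least $t$, which proves the claim. Take $t=d$ and apply (a). ∎

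Let $\mathcal W=\{(j,h):0\le j\le d,\ h\in H_j\}$. For $w=(j,h)$, put $h_w=h$ and define
$$\alpha_w=1-2\eta+j\eta/d,\qquad v_w(Q)=\alpha_w\big(1-2\sigma\mathcal L_Q(h_w)\big).$$
We treat two cases together. In the *realizable case*, $\sigma=1$ and $Q$ ranges over realizable distributions. In the *agnostic case*, used in Appendix D, $\sigma=1/4$ and $Q$ is arbitrary.

In both cases $m(Q)=\sup_wv_w(Q)$ lies in $[1/3,1-\eta]$. In the realizable case $m(Q)\ge1-2\eta$. Let
$$I(Q)=\{w:v_w(Q)\ge m(Q)-\gamma\}.$$

**Lemma B.2 (Local Finiteness).** $|I(Q)|\le M$.

*Proof.* Otherwise some level $j$ contributes more than $\gamma^{-d}$ indices. Their hypotheses include a concentrated set $E$, with center $g\in H_{j+1}$. In particular $j<d$.

Let $r$ be the average of $1-2\sigma\mathcal L_Q(h)$ over $h\in E$, and let $\alpha$ be the weight of level $j$. Then $\alpha r\ge m(Q)-\gamma$, so $r\ge1/4$. Concentration gives $1-2\sigma\mathcal L_Q(g)\ge r-2\gamma$. Therefore
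$$v_{(j+1,g)}(Q)\ge(\alpha+16\gamma)r-2\gamma\ge m(Q)+\gamma,$$
a contradiction. ∎

### B.2 A Smooth Maximum

Fix a smooth nondecreasing function $\chi$ that is $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. Define
$$\psi(t)=\int_{-\infty}^te^s\chi(s+\Lambda)\,ds.$$
This function is convex, vanishes for $t\le-\Lambda-1$, and satisfies
$$\psi(t)\le\psi'(t)\le e^t\le\psi(t)+\tau,\qquad|\psi^{(k)}(t)|\le C_ke^t.\tag{2}$$
Let $B(Q)=\{v\in\mathbb R^{\mathcal W}:\|v-v(Q)\|_\infty\le1/\lambda\}$. For $v$ in any such box, define $\theta=\theta(v)>0$ by
$$\sum_w\psi(t_w)=1,\qquad t_w=\lambda\Big(\frac{v_w}\theta-1\Big).\tag{3}$$
Then put
$$Z=\sum_w\psi'(t_w)\frac{v_w}\theta,\qquad p_w=\frac{\psi'(t_w)}Z,\qquad\kappa=\sum_wp_w.$$

**Lemma B.3 (Properties of the Smooth Maximum).** *Equation (3) has a unique solution. Write $m=m(Q)$ and $I=I(Q)$. On $B(Q)$:*

*(a) $\theta$ is a smooth function of the coordinates in $I$, with $\partial_w\theta=p_w$. For $w\notin I$, $p_w=0$.*

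*(b) $\frac14\le m-\frac2\lambda\le\theta\le m+3\gamma\le1$. Also $\sum_{w\in I}e^{t_w}\le2$, $\ \frac12\le Z\le2$, and $\kappa\le1+2\gamma$.*

*Moreover, for $v,v'$ in possibly different boxes,*
$$p(v)\cdot v'\le\theta(v')=p(v')\cdot v'.\tag{4}$$

*Proof.* First restrict the sum in (3) to $I$, where $v_w>0$. As $\theta$ increases, this sum decreases continuously from $\infty$ to $0$, strictly while it is positive. So it has a unique root. At this root, (2) and Lemma B.2 give
$$1\le\sum_I\psi'(t_w)\le\sum_Ie^{t_w}\le1+\gamma.$$
Hence $-\Lambda\le\max_It_w\le1$. Since $|\max_Iv_w-m|\le1/\lambda$ and $\Lambda/\lambda\le\gamma$, the bounds on $\theta$ follow.

For $w\notin I$ we have $v_w-\theta\le-\gamma+3/\lambda$, so $t_w\le-\Lambda-1$. These terms vanish, and the root solves the full equation. Every term in (3) is nonincreasing in $\theta$, and strictly decreasing while positive. So there is no other solution.

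Whenever $\psi'(t_w)\ne0$, we have $|v_w/\theta-1|=|t_w|/\lambda\le\gamma$. This gives the bounds on $Z$ and $\kappa$. The implicit function theorem gives (a).

The equality in (4) follows from the definition of $Z$. For the inequality, sum $\psi(t'_w)\ge\psi(t_w)+\psi'(t_w)(t'_w-t_w)$ over $w$ and use (3). The result is $\sum_w\psi'(t_w)v'_w/\theta(v')\le Z(v)$. ∎

Write $\theta(Q)$ and $p(Q)$ for the values at $v(Q)$. The *ideal predictor* is
$$a_Q=\sum_wp_w(Q)\,\alpha_wh_w.$$
It satisfies
$$\|a_Q\|_\infty\le\sum_wp_w(Q)\alpha_w\le(1+2\gamma)(1-\eta)\le1-\eta/2.\tag{5}$$
In the realizable case $\langle a_Q,P\rangle=p(Q)\cdot v(P)$ and $\theta(P)\ge1-3\eta$. So (4) gives
$$\mathcal L_P(a_P)\le\mathcal L_P(a_Q),\qquad\mathcal L_P(a_P)\le3\eta/2.\tag{6}$$

We next need derivative bounds that do not grow with $|I(Q)|$. For a smooth function $\varphi$ of the coordinates in $I(Q)$, define
$$[\varphi]_k=\lambda^{-k}\sum_{w_1,\dots,w_k\in I(Q)}\ \sup_{B(Q)}|\partial_{w_1}\cdots\partial_{w_k}\varphi|,\qquad\|\varphi\|_k=\sum_{i=0}^k[\varphi]_i.$$
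Let $\omega_w$ be the value of $e^{t_w}$ at $v(Q)$, so that $\sum_{I(Q)}\omega_w\le2$.

**Lemma B.4 (Derivative Bounds).** *For all $k\ge0$ and $w\in I(Q)$,*
$$\|p_w\|_k\le C_k\omega_w,\qquad\|\kappa-1\|_k\le C_k\gamma,\qquad\|\theta\|_k\le C_k.$$

*Proof.* The product and chain rules give
$$[\varphi_1\varphi_2]_k\le\sum_i\tbinom ki[\varphi_1]_i[\varphi_2]_{k-i},\qquad[F\circ\varphi]_k\le\sum_{\Pi}\sup_{B(Q)}|F^{(|\Pi|)}(\varphi)|\prod_{b\in\Pi}[\varphi]_{|b|},$$
where $\Pi$ ranges over partitions of $\{1,\dots,k\}$.

Since $\kappa\le2$, the function $\theta$ is $2$-Lipschitz in the supremum norm on $B(Q)$. Thus $t_w$ varies by at most $C$ there, and $|\psi^{(i)}(t_w)|\le C_i\omega_w$ throughout the box. This gives $\|p_w\|_0\le C\omega_w$. Lemma B.3(b) also gives $|t_w|/\lambda\le C\gamma$ for $w\in I(Q)$.

Assume the bound on every $p_w$ up to order $k-1$. For $1\le i\le k$,
$$[\theta]_i=\lambda^{-1}\sum_w[p_w]_{i-1}\le C_k/\lambda.$$
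Also $[v_w]_1=1/\lambda$, and the higher derivatives of $v_w$ vanish. Every term in a derivative of $v_w/\theta$ contains a derivative of $v_w$ or of $\theta$. As $\theta\ge1/4$, it follows that $[t_w]_i\le C_k$ for $1\le i\le k$.

Consequently $\|\psi'(t_w)\|_k\le C_k\omega_w$ and $\|t_w/\lambda\|_k\le C_k\gamma$. Since $Z=\sum_w\psi'(t_w)(1+t_w/\lambda)\ge1/2$, we get $\|Z\|_k\le C_k$ and then $\|1/Z\|_k\le C_k$. Hence $\|p_w\|_k\le C_k\omega_w$, which completes the induction. The bound on $\kappa$ follows from $\kappa-1=-\sum_wp_wt_w/\lambda$. ∎

### B.3 Removing the Bias

Call a function $\varphi$ on the union of the boxes *regular* if, on each $B(Q)$, it is a smooth function of the coordinates in $I(Q)$, with $\|\varphi\|_4$ bounded uniformly in $Q$. By Lemma B.4, the functions $p_w$, $\kappa$, $\theta$ and $\sum_wp_w\alpha_wh_w(x)$ are regular.

Let $S=(z_1,\dots,z_n)$ be a sample. For $r=0,1,2$, let $\varphi_r$ be the average of $\varphi(v(S'))$ over the subsamples $S'$ obtained by deleting $r$ examples. Define
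$$J_n\varphi=n\varphi_0-(n-1)\varphi_1,\qquad D_n\varphi=n\varphi_0-2(n-1)\varphi_1+(n-2)\varphi_2.$$
Put $\rho=6\eta$ in the realizable case and $\rho=2$ in the agnostic case. Let $R=\lambda^2\rho$, and note that $R\ge\lambda$.

**Lemma B.5 (Jackknife Bounds for Every Sample).** *Let $\varphi$ be regular and $n\ge6\lambda$. With norms taken on $B(S)$,*
$$|J_n\varphi-\varphi_0|\le C\|\varphi\|_4\frac Rn,\qquad|D_n\varphi|\le C\|\varphi\|_4\frac{R^2}{n^3}.$$

*Proof.* Normalize $\|\varphi\|_4=1$. Let $u_i=v(S)-v(\delta_{z_i})$, $s_1=1/(n-1)$ and $s_2=1/(n-2)$. Then $\sum_iu_i=0$ and $\|u_i\|_\infty\le2$. Deleting example $i$ moves $v(S)$ by $s_1u_i$. Deleting $i$ and $j$ moves it by $s_2(u_i+u_j)$. All points used below therefore lie in $B(S)$.

Write $\mathbb E_i$ and $\mathbb E_{i\ne j}$ for uniform averages. For $w\in I(S)$ we have $\mathbb E_i|u_i(w)|\le\rho$. This is immediate in the agnostic case. In the realizable case, $v_w(S)\ge1-3\eta$ gives $\mathcal L_S(h_w)\le3\eta/2$, and $\mathbb E_i|u_i(w)|\le4\mathcal L_S(h_w)$. Define
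$$A_k(u^1,\dots,u^k)=\sum_{w_1,\dots,w_k\in I(S)}\sup_{B(S)}|\partial_{w_1}\cdots\partial_{w_k}\varphi|\prod_l|u^l(w_l)|.$$
Averaging term by term gives
$$\mathbb E_iA_k(u_i,\dots,u_i)\le C\lambda^k\rho\quad(k=2,3),\qquad\mathbb E_{i\ne j}A_4(u_i,u_i,u_j,u_j)\le C\lambda^4\rho^2.\tag{7}$$

We have $J_n\varphi-\varphi_0=(n-1)(\varphi_0-\varphi_1)$. In the Taylor expansion of $\varphi_1$, the linear term averages to zero. So (7) gives the first bound.

Next, $D_n$ annihilates polynomials of degree at most two in the displacement from $v(S)$. This is clear for affine functions. For a symmetric bilinear form $q$, put $A=\mathbb E_iq(u_i,u_i)$. Then $\mathbb E_{i\ne j}q(u_i,u_j)=-s_1A$, so $D_n$ gives $-2s_1A+2s_2(1-s_1)A=0$.

Let $g(u)$ be $\varphi(v(S)+u)$ minus its quadratic Taylor polynomial at $0$. Then
$$D_n\varphi=2\,\mathbb E_i\Big[\frac{g(s_2u_i)}{s_2}-\frac{g(s_1u_i)}{s_1}\Big]+\frac1{s_2}\mathbb E_{i\ne j}\big[g(s_2u_i+s_2u_j)-g(s_2u_i)-g(s_2u_j)\big].$$
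Taylor's theorem gives $|g(su)|\le s^3A_3(u,u,u)$ and $|\nabla g(su)\cdot u|\le s^2A_3(u,u,u)$. So the derivative of $g(su)/s$ in $s$ has size at most $2sA_3(u,u,u)$. Since $s_2-s_1=s_1s_2$, the first term has size at most $C\lambda^3\rho/n^3$.

For the second term, Taylor's formula in each of two variables gives
$$g(u+u')-g(u)-g(u')=\nabla g(u)\cdot u'+\nabla g(u')\cdot u+\int_0^1\!\!\int_0^1(1-s)(1-t)\,\partial_s^2\partial_t^2g(su+tu')\,ds\,dt.$$
Take $u=s_2u_i$ and $u'=s_2u_j$. Averaging over $j\ne i$ replaces $u_j$ by $-s_1u_i$ in the first gradient term, and the other is symmetric. These terms thus contribute at most $C\lambda^3\rho/n^3$. By (7), the integral contributes at most $C\lambda^4\rho^2/n^3=CR^2/n^3$. Finally, $\lambda^3\rho=\lambda R\le R^2$. ∎

Fix an integer $n_0\ge6R$. Draw a size $\mathbf n$ with $\Pr[\mathbf n\ge n]=(n_0/n)^2$ for $n\ge n_0$. Then $\mathbb E\,\mathbf n\le2n_0$, and $\pi_n:=\Pr[\mathbf n=n]\ge n_0^2/n^3$ for $n\ge n_0$. Let $F_n=\Pr[\mathbf n\le n]$. Given $\mathbf n=n$, draw $S\sim Q^n$ and set
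$$\hat\varphi=J_n\varphi+\frac{F_{n-1}}{\pi_n}D_n\varphi.$$
This estimator is linear in $\varphi$ and reproduces constants.

**Lemma B.6 (An Unbiased Estimator Close to the Plug-In Value).** *For regular $\varphi$, we always have $|\hat\varphi-\varphi(v(S))|\le C\|\varphi\|_4R/n_0$, with the norm taken on $B(S)$. Moreover, $\mathbb E\hat\varphi=\varphi(v(Q))$.*

*Proof.* The first claim follows from Lemma B.5 and the bound on $\pi_n$. In particular, $\hat\varphi$ is bounded.

Let $b_n=\mathbb E_{S\sim Q^n}\varphi(v(S))$ and $c_n=nb_n-(n-1)b_{n-1}$. Then $\mathbb EJ_n\varphi=c_n$ and $\mathbb ED_n\varphi=c_n-c_{n-1}$. Since $F_{n_0-1}=0$,
$$\mathbb E\hat\varphi=\sum_{n\ge n_0}(F_nc_n-F_{n-1}c_{n-1})=\lim_nF_nc_n.$$
Lemma B.5 gives $c_n-b_n\to0$. On a countable domain, empirical distributions converge to $Q$ in total variation almost surely. So $\|v(S)-v(Q)\|_\infty\to0$, and $b_n\to\varphi(v(Q))$ by bounded convergence. ∎

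### B.4 Proof of Theorem 4.1

The learner draws $\mathbf n$ and $S$ as above and outputs
$$\hat a=\sum_{w\in I(S)}\hat p_w\alpha_wh_w.$$
Since $\hat p_w=0$ outside $I(S)$, the value $\hat a(x)$ is the estimator of the regular function $\sum_wp_w\alpha_wh_w(x)$. Lemma B.6 gives $\mathbb E\hat a(x)=a_Q(x)$ for every $x$.

We check that $\hat a$ takes values in $[-1,1]$. Choose $n_0=\lceil C'R\rceil$ for a large absolute constant $C'$. By Lemmas B.4 and B.6, applied on $B(S)$,
$$|\hat p_w-p_w(S)|\le\omega_w/2,\qquad|\hat\kappa-\kappa(v(S))|\le\gamma.$$
By (2) and $Z\le2$, we have $p_w(S)\ge(\omega_w-\tau)/2$. Hence $\hat p_w\ge-\tau/2$, and
$$\sum_w|\hat p_w|\le\hat\kappa+M\tau\le1+4\gamma.$$
So $\|\hat a\|_\infty\le(1-\eta)(1+4\gamma)\le1$. This argument applies in both cases.

In the realizable case, $L(P,Q)=\mathcal L_P(a_Q)$ because the loss is affine in the predictor. By (6), the learner is shift-proof with error at most $\varepsilon$. Its budget is $2n_0=O(\lambda^2\eta)=O(d^4\log^2(d/\varepsilon)/\varepsilon)$. ∎

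## Appendix C: Proofs for Fixed Sample Sizes

**Proof of Theorem 5.1.** The lower bound in (a) is Theorem 3.1(b). For the upper bound, the one-inclusion algorithm has error at most $\operatorname{VC}(H)/(N+1)$ (Haussler et al., 1994), and gain never exceeds error.

For (b), we apply Richardson extrapolation to the ideal predictor of the realizable case. All constants below are uniform in $Q$ and $x$. Put $r=2k+2$. Let $S_l$ consist of the first $l$ examples, and let $\Delta_l=v(S_l)-v(Q)$.

Each $H_j$ has VC dimension at most $d$. The Vapnik–Chervonenkis inequality therefore gives $\Pr[\|\Delta_l\|_\infty>s]\le C(d+1)(2l+1)^de^{-ls^2/C}$. Hence
$$\mathbb E\|\Delta_l\|_\infty^r=O\big((\log l/l)^{r/2}\big)=O(l^{-k}).$$

Let $\mathcal T$ be the Taylor polynomial of degree $r-1$ of $\sum_wp_w\alpha_wh_w(x)$ at $v(Q)$. By Lemma B.4,
$$a_{S_l}(x)=\mathcal T(\Delta_l)+O(\|\Delta_l\|_\infty^r).$$
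Inside $B(Q)$ this is Taylor's theorem. Outside it, $\|\Delta_l\|_\infty>1/\lambda$, so both $a_{S_l}(x)$ and $\mathcal T(\Delta_l)$ are $O(\|\Delta_l\|_\infty^r)$.

The vector $\Delta_l$ is an average of $l$ centered i.i.d. vectors. Its moments of order $j\ge1$ are thus polynomials in $1/l$ of degree below $j$, with no constant term. So $\mathbb E\mathcal T(\Delta_l)$ is a polynomial in $1/l$ of degree below $r$, with constant term $a_Q(x)$.

Solve the Vandermonde system $\sum_{i=1}^r\beta_i=1$ and $\sum_{i=1}^r\beta_ii^{-j}=0$ for $1\le j<r$. With $n=\lfloor N/r\rfloor$, the bounded statistic $\tilde a=\sum_i\beta_ia_{S_{in}}$ satisfies $\mathbb E\tilde a(x)=a_Q(x)+O(N^{-k})$.

Output $\tilde a$ clipped to $[-1,1]$. By (5) and Lemma B.4, clipping requires some $\|\Delta_{in}\|_\infty$ to exceed a positive constant. By Markov's inequality this has probability $O(N^{-k})$. Thus $L(P,Q)=\mathcal L_P(a_Q)+O(N^{-k})$ uniformly, and (6) finishes the proof. ∎

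**Proof of Theorem 5.2.** Merge points that no hypothesis distinguishes, so that $X=\{1,\dots,K\}$. Assume $\varepsilon<1/2$. Add an auxiliary coordinate $0$, put $\delta=\varepsilon/(K+1)$, and define
$$G(q)=(1-\varepsilon)\sum_{j=0}^K\sqrt{q_j^2+\delta^2\|q\|_2^2}.$$
This function is smooth away from $0$, homogeneous of degree one, and even in each coordinate. On the simplex, $G\ge1-\varepsilon$ and $|\partial_jG|\le1-\varepsilon^2$. Each summand is a Euclidean norm, so the Hessian is positive definite on directions tangent to the simplex.

Let $\mathcal R$ be the set of functions $|q|\,\phi(q/|q|)$ on the nonnegative cone, where $\phi$ is a polynomial and $|q|=\sum_jq_j$. For $j\ge1$, let $q^{(j)}$ be $q$ with the mass of coordinate $j$ moved to coordinate $0$. Define
$$(U_jF)(q)=F(q)-q_j\,(\partial_jF)(q^{(j)}).$$
This linear operator has the following properties.

- It preserves $\mathcal R$, because $|q^{(j)}|=|q|$. It fixes $G$, because $G$ is even in $q_j$.
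- We have $\partial_jU_jF=0$ on the face $q_j=0$.
- For $i\notin\{0,j\}$, if $\partial_iF=0$ on the face $q_i=0$, then the same holds for $U_jF$. Indeed, $\partial_j\partial_iF=0$ on that face, and $q^{(j)}$ stays in it.
- On functions homogeneous of degree one, it is continuous from $C^{r+1}$ to $C^r$ of the simplex.

Polynomials are dense in $C^{K+2}$ of the simplex. Take $F_0\in\mathcal R$ close enough to $G$ in this norm, and let $F=U_K\cdots U_1F_0$. Then $F$ is close to $G$ in $C^2$. So $F$ is convex, and on the simplex $F\ge1-2\varepsilon$ and $|\partial_xF|<1$. Also $\partial_xF=0$ whenever $q_x=0$, for every $x\in X$.

Now restrict to $q_0=0$. Pólya's theorem states that a form that is strictly positive on the simplex has nonnegative coefficients after multiplication by a sufficiently high power of $|q|$. Apply it to the homogenizations of the polynomials $1\pm\partial_xF$. For large $N$, this gives
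$$\partial_xF(q)=\mathbb E_{\mathbf k\sim\operatorname{Mult}(N,q)}\,c_x(\mathbf k),\qquad|c_x|\le1.$$
Setting $q_x=0$ shows that $c_x(\mathbf k)=0$ whenever $k_x=0$.

Given the sample counts $\mathbf k$, output $a(x)=c_x(\mathbf k)f(x)$. This needs the target label $f(x)$ only at observed points. For test weights $p$ and training weights $q$, the expected loss is $\frac12(1-\nabla F(q)\cdot p)$. By convexity and homogeneity, it is minimized at $q=p$, where it equals $\frac12(1-F(p))\le\varepsilon$. ∎

## Appendix D: Proof of Theorem 6.2

For a distribution $P$ and $s\in[0,1]$, let $P^s$ keep each label with probability $s$ and otherwise replace it by a random sign. Then $\mathcal L_{P^s}(a)=\frac{1-s}2+s\mathcal L_P(a)$.

**The Mechanism.** Use the agnostic case of Appendix B, where $v_w(Q)=\alpha_w(3+\langle h_w,Q\rangle)/4$. Sample from $\bar Q$ by choosing a uniformly random agent for each draw. Compute $\hat a$ and $\hat\theta$, and output $\hat a$.

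Let $\hat\theta_i$ be $\hat\theta$ recomputed after replacing agent $i$'s labels by random signs. By Lemma B.6, its mean $\theta_i$ does not depend on $Q_i$. Draw one fresh example $(x_i,y_i)\sim Q_i$, and charge agent $i$
$$\tfrac12y_i\hat a(x_i)-2K(\hat\theta-\hat\theta_i).$$
The budget is $K+O(\lambda^2)$, as claimed.

**Truthfulness.** Let $\bar P=\bar Q+(P_i-Q_i)/K$, which does not depend on $Q_i$. The cost to agent $i$ is
$$\tfrac12-\tfrac12\langle a_{\bar Q},P_i-Q_i\rangle-2K\theta(\bar Q)+2K\theta_i=\tfrac12+2K\theta_i-2K\,p(\bar Q)\cdot v(\bar P).$$
By (4), it is minimized at $Q_i=P_i$.

The source $Q_i^0$ has expected payment zero. An agent of type $Q_i^0$ is indifferent among predictors, so truthfulness shows that every expected payment is nonnegative. An agent of type $Q_i$ could report $Q_i^0$, so the expected payment for $Q_i$ is at most one.

**Accuracy.** For $h\in H$, Lemma B.3 and (5) give
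$$\frac{3+\langle h,\bar Q\rangle}4-3\eta\le\theta(\bar Q)=p(\bar Q)\cdot v(\bar Q)\le\frac{3+\langle a_{\bar Q},\bar Q\rangle}4.$$
Hence $\mathcal L_{\bar Q}(a_{\bar Q})\le\mathcal L_{\bar Q}(h)+6\eta=\mathcal L_{\bar Q}(h)+\varepsilon$.

**Lower Bound.** Fix all sources except the first to have uniformly random labels. The mechanism is then a learner for the first source, with excess loss at most $K\varepsilon$. Let $c(Q)$ be the first agent's expected payment. By truthfulness, every source of the form $P^0$ minimizes $c$. Subtract a constant so that this minimum is zero.

Let $P$ be realizable and $s=\sqrt{K\varepsilon}$. Type $P^s$ could report $P^0$, so $c(P^s)\le s$. Accuracy on $P^s$ gives $L(P,P^s)\le K\varepsilon/s=s$. Type $P$ could report $P^s$, so
$$L(P,P)+c(P)\le2s\le1/8.$$
The function $L'(P,Q)=L(P,Q)+c(Q)$ is affine in $P$, has zero gain, and has error at most $2s$. Since $L'\ge L$, it is nonnegative and satisfies Lemma A.1. The proof of Theorem 3.1(a) uses only these properties, so the budget is at least $(d-1)/(32s)$. ∎
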